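\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Outliers of weakly confined matrices or how far free extreme laws reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Free extreme laws describe the maximum of $r$ independent $N\times N$ random matrices when $N\to\infty$ first and $r\to\infty$ afterwards. We determine how fast $r$ may grow with $N$. We treat the unitary ensembles whose potential is the logarithmic potential of their spectral density, assuming that this density is positive and $C^1$ on an interval and satisfies the von Mises condition at both ends. Unless the upper tail has the Cauchy exponent, we find an explicit necessary and sufficient condition. For the free Gaussian ensemble, the free Gumbel law holds if and only if $r=o(N/\ln\ln N)$. In the Weibull domain the range is $r=o(N/\ln N)$. No centering or scaling extends these ranges. When neither tail is of Fr\'echet type, we also correct the thinning formula of Grela and Nowak by one term, with the universal coefficient $1/(6\sqrt3\pi)$, and prove that the result holds uniformly in $r$. It shows that free Gaussian matrices obey a free Fr\'echet law when $r\gg N$.
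\end{abstract}

\maketitle

\section{Introduction}

The largest of many independent copies of a random number, once centered and scaled, has only the Gumbel, Fr\'echet and Weibull laws as nondegenerate limits. Ben Arous and Voiculescu~\cite{BAV} found three corresponding laws for free operators, with the same domains of attraction. Large random matrices realize them~\cite{BGCD}. The maximum of $r$ independent unitarily invariant $N\times N$ matrices has as its spectrum the $N$ largest of their $rN$ eigenvalues.

Grela and Nowak~\cite{GN} describe the mean cumulative distribution function (CDF) $F_{N,r}$ of this spectrum by the \emph{thinning formula}
\begin{align}
\label{thin}
F_{N,r}(x)\approx \mathbf F_r(x)=\big(1-r[1-f(x)]\big)_+ ,
\end{align}
where $f$ is the limiting spectral CDF of one matrix and $y_+=\max(y,0)$. Here $N\to\infty$ is taken first, and the free laws follow as $r\to\infty$. For the Gaussian Unitary Ensemble (GUE) they observe a crossover at $r\sim N$, caused by the spectral edge. One may therefore expect Eq.~\eqref{thin} to hold whenever $r=o(N)$, and perhaps for all $r$ if the spectrum has no edge. We show that both expectations fail for the free Gaussian ensemble~\cite{Tierz}, the example used in Ref.~\cite{GN} for the free Gumbel law. We find the exact range of validity for this and a large class of similar ensembles.

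Later quantitative work~\cite{Ueda,KU} gives rates of convergence in $r$ at $N=\infty$. At finite $N$, the Cauchy ensemble is known to have exactly the Cauchy density~\cite{Brouwer}. For inverse Wishart matrices, Kieburg and Monteleone~\cite{KM} point out that the microscopic and macroscopic tails differ. The closest precedent for our mechanism is in the plane, where weakly confined Coulomb gases have outliers described by Bergman kernels~\cite{BG,BGNW}. Those results concern radial charges, or charges on analytic domains and closed curves. Our gas lives on the line and its limiting density may be positive everywhere, so the region occupied by outliers moves with $N$. We also need their density at every scale between the last level spacing and infinity.

\subsection{Main results}

We call a probability density $\rho$ with CDF $f$ \emph{regular} if it is positive and $C^1$ on an interval $\Sigma=(x_-,x_+)$, possibly unbounded, vanishes elsewhere, and has finite von Mises limits
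\begin{align}
\label{mises}
\xi=\lim_{x\uparrow x_+}\Big(\frac{1-f}{\rho}\Big)',\qquad
\xi^-=-\lim_{x\downarrow x_-}\Big(\frac{f}{\rho}\Big)'.
\end{align}
All spectral densities worked out in Ref.~\cite{GN} are regular. The cases $\xi=0$, $\xi>0$ and $\xi<0$ are the Gumbel, Fr\'echet and Weibull domains. Put $a_r=f^{-1}(1-1/r)$ and $b_r=1/[r\rho(a_r)]$. Von Mises' theorem (Ref.~\cite{HF}, Sec.~1.1) states that, as $r\to\infty$,
\begin{align}
\label{T}
r[1-f(a_r+b_rx)]\to T_\xi(x)=(1+\xi x)^{-1/\xi}\qquad\text{for }1+\xi x>0 .
\end{align}
Here $T_0(x)=e^{-x}$, and for $\xi<0$ we set $T_\xi=0$ on $[-1/\xi,\infty)$. The free extreme law $F^{\rm free}_\xi$ equals $1-T_\xi$ for $x\ge0$ and vanishes for $x<0$.

The ensemble attached to $\rho$ consists of Hermitian matrices with the law
\begin{align}
\label{ens}
P(H)\,dH\propto e^{-2N\,{\rm Tr}\,V(H)}dH,\qquad V(x)=\int\ln|x-y|\,\rho(y)\,dy .
\end{align}
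For the normal density it is the free Gaussian ensemble. Throughout we abbreviate
\begin{align*}
a=a_N,\qquad b=b_N,\qquad a^-=f^{-1}(1/N),\qquad L=a-a^-,\qquad \Lambda_N=\ln(1+L/b).
\end{align*}
Thus $L$ is the width of the spectrum and $b$ is the last level spacing, both as predicted by $\rho$. We say that \emph{thinning holds} along a sequence $r=r_N$ if $\sup_x|F_{N,r}(x)-\mathbf F_r(x)|\to0$ as $N\to\infty$.

Firstly, we find the exact threshold.

\begin{theorem}
\label{th1}
Let $\rho$ be regular with $\xi\neq1$, and let $r=r_N\to\infty$. For the ensemble \eqref{ens} the following are equivalent:
\begin{enumerate}
\item[(i)] thinning holds;
\item[(ii)] there are $A_N$ and $B_N>0$ such that $F_{N,r}(A_N+B_Nx)\to F_\xi^{\rm free}(x)$ for all $x$;
\item[(iii)] $r\Lambda_N/N\to0$.
\end{enumerate}
\end{theorem}

For the free Gaussian $\Lambda_N\sim\ln\ln N$. In the Weibull domain $\Lambda_N$ has order $\ln N$. The exception $\xi=1$ is needed, because for the Cauchy ensemble thinning holds along every sequence.

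Secondly, we consider other potentials with the same equilibrium density. Up to a constant, the Euler--Lagrange conditions for such a potential $W:\mathbb R\to(-\infty,\infty]$ read $W=V$ on $\Sigma$ and $W\ge V$ elsewhere. We call a measurable $W$ with these properties \emph{admissible}. The GUE potential is an example for the semicircle. If $\Sigma=\mathbb R$, then $V$ is the only admissible potential.

\begin{theorem}
\label{th2}
Let $\rho$ be regular, and replace $V$ in Eq.~\eqref{ens} by any admissible $W$. Thinning holds if $r=o(N/\ln N)$. If $|\xi|<1$, it fails unless $r=o(N)$.
\end{theorem}

By Theorem~\ref{th1}, the range $o(N/\ln N)$ valid for all admissible potentials cannot be enlarged for any regular density in the Weibull domain.

Lastly, we describe what happens beyond the threshold. Define
\begin{align}
\label{Phi}
\Phi(\tau)=\frac{1}{2\sqrt3\,\pi}\,\frac{\sinh(\tau/6)}{\sinh(\tau/2)},\qquad
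\kappa=\Phi(0)=\frac1{6\sqrt3\,\pi},\qquad
\ell_N(x)=\ln\Big(1+\frac{L}{\max(x-a,b)}\Big).
\end{align}

\begin{theorem}
\label{th3}
Let $\rho$ be regular with $\xi\le0$ and $\xi^-\le0$. For the ensemble \eqref{ens}, as $N\to\infty$,
\begin{align}
\label{corrected}
\sup_{r\ge1}\,\sup_x\Big|F_{N,r}(x)-\Big(1-r[1-f(x)]-\kappa\frac rN\,\ell_N(x)\Big)_+\Big|\to0 .
\end{align}
For $x>0$, the largest eigenvalue of a single matrix satisfies
\begin{align}
\label{lmax}
\mathcal P(\lambda_{\max}\le a+Lx)\to\det(1-\Phi)_{L^2(0,\,\ln(1+1/x))},
\end{align}
where the operator has the kernel $\Phi(\tau-\tau')$.
\end{theorem}

The reason for the correction is that, under these assumptions, about $\kappa\Lambda_N$ eigenvalues lie above $a$, where $\rho$ predicts only one. They fill the whole extreme matrix once $\kappa r\Lambda_N$ reaches $N$.

The proofs borrow two tools. One is the discretization of a logarithmic potential at centers of mass, in the manner of Totik~\cite{Totik94} and of Lyubarskii and Seip~\cite{LS}. The other is the language of Toeplitz kernels~\cite{MP}. Correlation kernels of the $\sinh/\sinh$ form appeared earlier in representation theory~\cite{BO}. Section~\ref{sec2} states the density estimates, Sec.~\ref{sec3} deduces the theorems, and the appendices prove the estimates.

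\section{Extreme matrices of finite size}
\label{sec2}

We write $X\lesssim Y$ if $X\le CY$ for large $N$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ depends only on $\rho$ and on data explicitly held fixed. All statements about sequences also hold along subsequences.

\subsection{Thinning at finite $N$}

For any admissible $W$, the eigenvalues form a determinantal process. Its kernel projects onto the functions $pe^{-NW}$, where $p$ is a polynomial of degree less than $N$. The one-point density has total mass $N$ and equals
\begin{align}
\label{extremal}
\rho_N(x)=\max_{\deg p<N}\frac{|p(x)|^2e^{-2NW(x)}}{\int|p|^2e^{-2NW}} .
\end{align}
Let $m_N(x)=\int_x^\infty\rho_N$ be the mean number of eigenvalues above $x$. In App.~\ref{appA} we show that for all $N$, $r$ and $x$,
\begin{align}
\label{finite}
\Big|F_{N,r}(x)-\Big(1-\frac rN\,m_N(x)\Big)_+\Big|\le\frac1{2\sqrt N}.
\end{align}
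The problem is thus to find $m_N$ with a small \emph{relative} error. The heuristic double extreme law of Ref.~\cite{GN} for $r\sim N$ has $\mathcal P(\lambda_{\max}>x)$ in place of $m_N(x)$. It therefore neglects matrices that contribute several eigenvalues.

\subsection{Consequences of regularity}

Let $s(x)=1/[N\rho(x)]$ be the local spacing and let $n(x)=N\min(f(x),1-f(x))$. By Eq.~\eqref{mises}, the function $\min(f,1-f)|\rho'|/\rho^2$ is bounded on $\Sigma$ by some $M$. Equivalently,
\begin{align}
\label{slow}
\Big|\frac{d\ln s}{d(Nf)}\Big|\le\frac Mn .
\end{align}
Put $b^-=s(a^-)$ and $\Lambda_N^-=\ln(1+L/b^-)$. Integrating Eq.~\eqref{slow} gives $N^{-M}\lesssim\rho\lesssim N^M$ on $[a^-,a]$. It also gives $s\asymp b$ where $1\le N(1-f)\le2$, so that $b\lesssim L$. With the mirror statement we obtain
\begin{align}
\label{Lam}
1\lesssim\Lambda_N,\ \Lambda_N^-\lesssim\ln N .
\end{align}
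If $\xi\le0$, Eq.~\eqref{T} shows that $a+bx>a^-$ eventually for each $x<0$. Hence $b=o(L)$ and $\Lambda_N\to\infty$. Likewise $b^-=o(L)$ if $\xi^-\le0$. Moreover $d\ln b_r/d\ln r\to\xi$ by Eq.~\eqref{mises}, so $\Lambda_N\asymp\ln N$ if $\xi<0$.

We parametrize the tail $a\le x<x_+$ by $N[1-f(x)]=e^{-\theta}$ and $x=a+bY(\theta)$, where $\theta\ge0$. Then $bY'=(1-f)/\rho$, and so
\begin{align}
\label{tail}
Y(0)=0,\qquad Y'(0)=1,\qquad bN\rho(x)=\frac{e^{-\theta}}{Y'(\theta)},\qquad
\sup_{\theta\ge0}\big|(\ln Y')'-\xi\big|\to0\quad(N\to\infty).
\end{align}

\subsection{Density in the bulk and beyond the edge}

Let $\rho$ be regular and $W=V$. In App.~\ref{appB} we prove the uniform bounds
\begin{align}
\rho_N(x)&\asymp N\rho(x), && a^-\le x\le a,\label{in}\\
\rho_N(x)&\asymp\frac{L}{(x-a+b)(x-a^-+b)}\gtrsim\frac{b}{(x-a)^2+b^2}, && x\ge a .\label{out}
\end{align}
The mirror image of Eq.~\eqref{out} holds for $x\le a^-$. In App.~\ref{appD} we prove that for any sequence $x_N$,
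\begin{align}
\rho_N(x_N)&\sim N\rho(x_N) && \text{if } n(x_N)\to\infty,\label{bulk}\\
\rho_N(x_N)&\sim\frac{\kappa L}{(x_N-a)(x_N-a^-)} && \text{if } \xi,\xi^-\le0\text{ and }\frac{x_N-a}{b}\to\infty .\label{gap}
\end{align}
Asymptotics like Eq.~\eqref{bulk} are classical at a fixed interior point~\cite{Totik00}. We need them arbitrarily deep in the tails.

Integrating Eq.~\eqref{out} gives
\begin{align}
\label{ma}
m_N(a)\asymp\Lambda_N .
\end{align}
Fix $\varepsilon>0$. By Eq.~\eqref{bulk}, $|\rho_N-N\rho|\le\varepsilon N\rho$ wherever $n$ exceeds a constant depending on $\varepsilon$. By Eq.~\eqref{in}, the rest of $[a^-,a]$ has bounded mass under both densities. Therefore
\begin{align}
\label{count}
\big|m_N(x)-m_N(a)-N[1-f(x)]\big|\le\varepsilon N[1-f(x)]+C_\varepsilon,\qquad a^-\le x\le a .
\end{align}

\section{Range of the free extreme laws}
\label{sec3}

We will use an elementary implication. For $y,y'\ge0$ and $\varepsilon\le1/2$,
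\begin{align}
\label{elem}
|y'-y|\le\varepsilon y+\delta\quad\Longrightarrow\quad|(1-y')_+-(1-y)_+|\le2\varepsilon+\delta .
\end{align}
It follows by treating $y\le2$ and $y>2$ separately.

\subsection{The threshold: proof of Theorem \ref{th1}}

\paragraph{Below the threshold.}
For $x\ge a$ we have $m_N(x)\lesssim\Lambda_N$ and $N[1-f(x)]\le1$. Together with Eqs.~\eqref{Lam}, \eqref{ma} and \eqref{count}, this gives
\begin{align}
\label{rough}
\big|m_N(x)-N[1-f(x)]\big|\le\varepsilon N[1-f(x)]+C'_\varepsilon\Lambda_N,\qquad x\ge a^- .
\end{align}
Assume (iii). Multiply Eq.~\eqref{rough} by $r/N$ and apply Eqs.~\eqref{finite} and \eqref{elem}. We get $F_{N,r}-\mathbf F_r\to0$ uniformly on $[a^-,\infty)$. Both functions are monotone and $\mathbf F_r(a^-)\le1/N$, so (i) follows. By Eq.~\eqref{T}, (i) implies (ii) with $A_N=a_r$ and $B_N=b_r$.

\paragraph{Above the threshold.}
Assume (ii), and suppose that $r\Lambda_N/N$ is bounded below by a positive constant along a subsequence. We work along it. By Eq.~\eqref{ma}, $(r/N)m_N(a)\ge c>0$. Put
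\begin{align*}
U_N(x)=\frac rN\,m_N(A_N+B_Nx).
\end{align*}
By Eq.~\eqref{finite}, $U_N(x)\to T_\xi(x)$ for $x>0$. Choose $0<x_0<x_1$ with $0<T_\xi(x_1)<T_\xi(x_0)<c$. Then $A_N+B_Nx_0>a$ for large $N$. Equation~\eqref{out} therefore applies for $x\ge x_0$, and in the variable $x$ both poles of its middle expression lie to the left of $x_0$. Hence
\begin{align*}
-U_N'(x)\asymp\frac{D_N}{[1+p_N(x-x_1)][1+q_N(x-x_1)]},\qquad x\ge x_1,
\end{align*}
with $D_N>0$ and $0<p_N,q_N\le1/(x_1-x_0)$. Pass to a subsequence on which $p_N\to p$ and $q_N\to q$. The difference $U_N(x_1)-U_N(x_1+1)$ has a positive finite limit, so $D_N$ stays between two positive constants. Integrating and taking the limit, we find that uniformly in $x_1\le x<x'$,
\begin{align*}
T_\xi(x)-T_\xi(x')\asymp\int_x^{x'}\frac{dy}{[1+p(y-x_1)][1+q(y-x_1)]}.
\end{align*}
The left side is bounded, which forces $p,q>0$. Letting $x'\to\infty$ gives $T_\xi(x)\asymp1/x$ for large $x$. Thus $\xi=1$, contrary to the assumption. This proves that (ii) implies (iii).

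\subsection{Other potentials: proof of Theorem \ref{th2}}

A superscript $W$ marks quantities of the modified ensemble. By Eq.~\eqref{extremal}, $\rho_N^W\ge\rho_N$ on $\Sigma$. Both densities have mass $N$, so
\begin{align*}
\int|\rho_N^W-\rho_N|=2\int(\rho_N-\rho_N^W)_+\le2\int_{\mathbb R\setminus\Sigma}\rho_N\lesssim\Lambda_N+\Lambda_N^-\lesssim\ln N .
\end{align*}
Thus Eq.~\eqref{rough} holds for $m_N^W$ with $\ln N$ in place of $\Lambda_N$. The first claim follows as before.

Now let $|\xi|<1$ and fix $0<\delta<(1-|\xi|)/3$. By Eq.~\eqref{tail}, for large $N$ we have $Y'\ge e^{(\xi-\delta)\theta}$ and $1+Y\lesssim e^{(\max(\xi,0)+\delta)\theta}$. For $a\le x<x_+$, Eq.~\eqref{out} then gives
\begin{align*}
\frac{\rho_N^W(x)}{N\rho(x)}\gtrsim\frac{e^\theta\,Y'(\theta)}{1+Y(\theta)^2}\gtrsim e^{(1-|\xi|-3\delta)\theta}.
\end{align*}
So there is $\theta_0\ge0$, independent of $N$, such that $\rho_N^W\ge2N\rho$ for $\theta\ge\theta_0$.

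Suppose that $r\ge\varepsilon N$ along a subsequence. Put $\sigma=\min(1/2,\varepsilon e^{-\theta_0})$ and choose $x$ with $r[1-f(x)]=\sigma$. This point has $\theta\ge\theta_0$, so $(r/N)m_N^W(x)\ge2\sigma$. By Eq.~\eqref{finite}, $F_{N,r}^W(x)\le1-2\sigma+o(1)$, whereas $\mathbf F_r(x)=1-\sigma$. Hence thinning fails.

\subsection{Beyond the threshold: proof of Theorem \ref{th3}}

Equation~\eqref{lmax} is derived in App.~\ref{appD}. By Eqs.~\eqref{finite} and \eqref{elem}, Eq.~\eqref{corrected} follows once we show that, uniformly in $x\in\mathbb R$,
\begin{align}
\label{mfull}
m_N(x)=(1+o(1))\big(N[1-f(x)]+\kappa\,\ell_N(x)\big).
\end{align}

First we compare the two terms on the right. For large $N$ we have $(\ln Y')'\le1$, so $Y\le e^\theta$. This means $N[1-f(x)]\le b/(x-a)$ for $x>a$. Concavity of the logarithm gives $\ell_N(x)\ge\Lambda_Nb/(x-a)$ for $x\ge a+b$. Thus
\begin{align}
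\label{negl}
N[1-f(x)]\le\ell_N(x)/\Lambda_N,\qquad x\ge a+b ,
\end{align}
and we recall that $\Lambda_N\to\infty$.

Fix $\varepsilon>0$. There is $R\ge1$ such that, for large $N$, the relative error in Eq.~\eqref{gap} is at most $\varepsilon$ on $[a+Rb,\infty)$. Integration gives $|m_N-\kappa\ell_N|\le\varepsilon\kappa\ell_N$ there, and $N(1-f)$ is negligible by Eq.~\eqref{negl}.

On $[a^-,a+Rb]$ we have $\ell_N=\Lambda_N+O_R(1)$. Also $m_N(a)-m_N(a+Rb)=O_R(1)$ by Eq.~\eqref{out}. So on this interval Eq.~\eqref{count} yields
\begin{align*}
\big|m_N-N(1-f)-\kappa\ell_N\big|\le\varepsilon\big(N(1-f)+\kappa\ell_N\big)+O_\varepsilon(1),
\end{align*}
and the last term is $o(\ell_N)$. As $\varepsilon$ is arbitrary, Eq.~\eqref{mfull} holds on $[a^-,\infty)$. For $x<a^-$ both sides are $N(1+o(1))$, because $m_N(a^-)\le m_N(x)\le N$. This proves Eq.~\eqref{mfull}.

\subsection{Examples}

Table~\ref{tab} applies Theorem~\ref{th1} to the densities of Ref.~\cite{GN}. Its last row follows instead from Eq.~\eqref{finite} and the identity $\rho_N=N\rho$ for the Cauchy ensemble~\cite{Brouwer}.

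\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
density & $\xi$ & $\Lambda_N$ & sequences $r\to\infty$ giving the free law\\
\hline
semicircle, Marchenko--Pastur & $-2/3$ & $\sim\frac23\ln N$ & $r=o(N/\ln N)$\\
arcsine & $-2$ & $\sim2\ln N$ & $r=o(N/\ln N)$\\
Gaussian, exponential & $0$ & $\sim\ln\ln N$ & $r=o(N/\ln\ln N)$\\
free L\'evy--Smirnov & $2$ & $\asymp1$ & $r=o(N)$\\
Cauchy & $1$ & $\asymp1$ & all\\
\hline
\end{tabular}
\caption{Exact ranges for the ensembles \eqref{ens}. For the Gaussian and Cauchy densities the potential is that of Ref.~\cite{GN}. In the other cases it is the smallest admissible one. In particular, the first row does not refer to the GUE or to Wishart matrices.}
\label{tab}
\end{table}

For the free Gaussian, $a=-a^-\sim\sqrt{2\ln N}$ and $b\sim1/a$. Substitution into Eq.~\eqref{corrected} gives four regimes.

\paragraph{Free Gumbel law and loss of mass.}
Let $r\to\infty$ and $\kappa r\ln\ln N/N\to\sigma\in[0,\infty)$. The point $a_r+b_rx$ eventually lies below $a$, where $\ell_N=\Lambda_N$. Hence
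\begin{align*}
F_{N,r}(a_r+b_rx)\to(1-\sigma-e^{-x})_+ .
\end{align*}
A fraction $\min(\sigma,1)$ of the spectrum escapes to $+\infty$.

This limit is unchanged if $2N$ in Eq.~\eqref{ens} is replaced by $2(N+j)$ with a fixed integer $j>0$. Indeed, the weighted polynomials then form a subspace of codimension $j$ in those for size $N+j$. The mean count differs from $m_{N+j}$ by at most $j$, and $rj/N\to0$.

\paragraph{Free Weibull law on a logarithmic scale.}
Let $\kappa r\ln\ln N\ge N$ and $r=o(N)$. Above $a$ we have $r(1-f)\le r/N\to0$, so
\begin{align*}
F_{N,r}\big(a+a\,e^{Nx/(\kappa r)}\big)\to1+x,\qquad -1<x<0 .
\end{align*}
The rescaled variable $\ln(\lambda/a-1)$ follows the free Weibull law with exponent one.

\paragraph{Crossover.}
Let $r/N\to\varrho\in(0,\infty)$. Using Eq.~\eqref{negl} we find
\begin{align*}
F_{N,r}(ax)\to\Big(1-\frac{\varrho}{6\sqrt3\,\pi}\,\ln\frac{x+1}{x-1}\Big)_+,\qquad x>1 .
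\end{align*}

\paragraph{Free Fr\'echet law.}
Let $r/N\to\infty$. Again by Eq.~\eqref{negl},
\begin{align*}
F_{N,r}\Big(\frac{2\kappa ar}{N}\,x\Big)\to\Big(1-\frac1x\Big)_+,\qquad x>0 .
\end{align*}
The same ensemble thus falls into different free classes, depending on the growth of $r$.

\section{Conclusions and outlook}

For regular densities, thinning holds up to $r=o(N/\ln N)$ for every admissible potential, and no larger range works for all of them. For the logarithmic potential and $\xi\ne1$, the exact range is set by the logarithm of the spectral width measured in last level spacings. Since $\kappa\approx0.03$, the gap between this threshold and $r\sim N$ is an asymptotic effect that simulations of the free Gaussian will not resolve.

We have not determined the threshold for general densities with $\xi=1$, nor the analogue of Eq.~\eqref{corrected} for Fr\'echet tails. Orthogonal and symplectic ensembles also remain open, since the proofs rely on the determinantal structure.

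\appendix

\section{Derivation of Eq. \eqref{finite}}
\label{appA}

Let $X$ count the eigenvalues above $x$ in all $r$ matrices. Exactly $(N-X)_+$ of the $N$ largest are at most $x$, so $F_{N,r}(x)=\langle(1-X/N)_+\rangle$. Put $y=\langle X\rangle/N=rm_N(x)/N$. For a determinantal process with a Hermitian kernel, the variance of a count is at most its mean. By independence, ${\rm Var}(X/N)\le y/N$. Jensen's inequality and the identity $2z_+=z+|z|$ give
\begin{align*}
(1-y)_+\le F_{N,r}(x)\le\tfrac12\Big(1-y+\sqrt{(1-y)^2+y/N}\Big).
\end{align*}
Since $y\le1+|1-y|$, the square root is at most $|1-y|+N^{-1/2}$. This proves Eq.~\eqref{finite}.

\section{Derivation of Eqs. \eqref{in} and \eqref{out}}
\label{appB}

\subsection{Discretizing the potential}

Divide $\mathbb R$ into consecutive intervals $I_1,\dots,I_N$ of $\rho$-mass $1/N$, and let $\nu_j$ be the probability measure $N\rho\,dx$ on $I_j$. The cells $I_2,\dots,I_{N-1}$ fill $[a^-,a]$, and we call them \emph{inner}. For an inner cell put $z_j=c_j+id_j$, where $c_j$ is the mean of $\nu_j$ and $d_j=|I_j|$. For the two half-lines put $z_1=a^-+ib^-$ and $z_N=a+ib$, so that $d_1=b^-$ and $d_N=b$. By Eq.~\eqref{slow}, $s\asymp d_j$ on each closed inner cell. Hence $d_j\asymp d_{j+1}$ for all $j$. We claim that
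\begin{align}
\label{mult}
|Q(x)|\,e^{-NV(x)}\asymp1\quad\text{on }\mathbb R,\qquad Q(z)=\prod_{j=1}^N(z-\bar z_j).
\end{align}
The logarithm of the left side is $\sum_jE_j(x)$, where $E_j(x)=\ln|x-z_j|-\int\ln|x-y|\,d\nu_j(y)$.

\paragraph{Inner cells.}
We have $|E_j(x)|\lesssim d_j^2/|x-z_j|^2$. For $|x-c_j|\le2d_j$ this holds because $\nu_j$ has density $O(1/d_j)$. Otherwise it follows from Taylor's formula at $c_j$, whose linear term integrates to zero.

Let $x\in I_k$, and let $m$ be the integer part of $\frac14\min(|j-k|,j,N+1-j)$. If $m\ge1$, the $m$ cells next to $I_j$ on the side of $x$ are inner and lie between $I_j$ and $x$. On these cells and on $I_j$ we have $n\ge3m-1$, so by Eq.~\eqref{slow} they all have length $\asymp d_j$. Thus $|x-z_j|\gtrsim(1+m)d_j$, which is also true for $m=0$. It follows that
\begin{align*}
\sum_{j\ \rm inner}|E_j(x)|\lesssim\sum_j\Big[\frac1{(1+|j-k|)^2}+\frac1{j^2}+\frac1{(N+1-j)^2}\Big]\lesssim1 .
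\end{align*}

\paragraph{Outer cells.}
Let $\omega(z,E)=\pi^{-1}\int_E{\rm Im}\,z\,|y-z|^{-2}dy$ be harmonic measure. There is $\eta>0$ such that for all Borel sets $E$,
\begin{align}
\label{holder}
\nu_j(E)\lesssim\omega(z_j,E)^\eta,\qquad j=1,N .
\end{align}
By symmetry we treat $j=N$, in affine coordinates where $z_N=i$. Then $\nu_N$ is the image of $e^{-\theta}d\theta$ under $Y$. With $M'=|\xi|+1$, Eq.~\eqref{tail} gives $Y'\ge e^{-M'\theta}$ and $Y\le e^{M'\theta}$. The density of $\nu_N$ with respect to $\omega(i,\cdot)$ is therefore $\pi(1+Y^2)e^{-\theta}/Y'\le2\pi e^{3M'\theta}$. Hence $\nu_N(E)\le e^{-\theta}+2\pi e^{3M'\theta}\omega(i,E)$ for every $\theta\ge0$. Optimizing gives Eq.~\eqref{holder} with $\eta=1/(3M'+1)$.

In the same coordinates,
\begin{align*}
-E_N(x)=\int\big[\ln|y-i|+\ln\chi(x,y)\big]d\nu_N(y),\qquad\chi(x,y)=\frac{|x-y|}{|x-i|\,|y-i|}\le1 .
\end{align*}
The first term has a bounded integral because $Y\le e^{M'\theta}$. The set $\{y:\chi(x,y)<\varepsilon\}$ has harmonic measure at most $\varepsilon$, so Eq.~\eqref{holder} bounds the second term uniformly in $x$. This proves Eq.~\eqref{mult}. The same estimates show that $f$ is locally H\"older and that $\rho$ has a finite logarithmic moment. So $V$ is finite and continuous.

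\subsection{Weighted polynomials as a Toeplitz kernel}

Let $H^2_\pm\subset L^2(\mathbb R)$ be the Hardy spaces of the upper and lower half-planes, with orthogonal projections $P_\pm$. For a function $u$ of modulus one define
\begin{align*}
\mathcal K(u)=\{h\in H^2_+:\ \bar uh\in H^2_-\}.
\end{align*}
In the upper half-plane put $g(z)=N\int\ln(z-y)\rho(y)dy$ and $w=Qe^{-g}$. On the real line $g=NV+i\pi N(1-f)$. For ${\rm Im}\,\zeta\le0$, the function $\ln|z-\zeta|$ is the Poisson integral of its boundary values. By Fubini's theorem so is $\ln|w|$. Thus Eq.~\eqref{mult} shows that $w$ and $1/w$ are bounded analytic functions, with bounds independent of $N$.

Let $\Theta(z)=\prod_j(z-z_j)/(z-\bar z_j)$ and $u=e^{2\pi iNf}$. On the real line $u=\Theta w/\bar w$. The model space $\mathcal K(\Theta)$ consists of the functions $p/Q$ with $\deg p<N$. Therefore
\begin{align*}
\mathcal K(u)=w\,\mathcal K(\Theta)=\{pe^{-g}:\ \deg p<N\}.
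\end{align*}
In particular, the law \eqref{ens} is normalizable. A phase factor does not change a determinantal process, so the reproducing kernel $K_N$ of $\mathcal K(u)$ is a correlation kernel of the eigenvalues.

We record one more consequence. For every $v\in L^2(\mathbb R)$,
\begin{align}
\label{angle}
{\rm dist}\big(v,\mathcal K(u)\big)\lesssim\|P_-v\|+\|P_+(\bar uv)\| .
\end{align}
Indeed, $L^2=H^2_-\oplus\mathcal K(\Theta)\oplus\Theta H^2_+$. So the distance from $v/w$ to $\mathcal K(\Theta)$ is at most $\|P_-(v/w)\|+\|P_+(\bar uv/\bar w)\|$. Multiplication by $1/w$ preserves $H^2_+$, and multiplication by $1/\bar w$ preserves $H^2_-$. The two norms are thus $O(\|P_-v\|)$ and $O(\|P_+(\bar uv)\|)$. Multiplying by $w$ gives Eq.~\eqref{angle}.

\subsection{Bounds on the density}

The reproducing kernel of $\mathcal K(\Theta)$ has the diagonal $|\Theta'(x)|/2\pi=\pi^{-1}\sum_jd_j/|x-z_j|^2$. Since $|w|\asymp1$, Eq.~\eqref{extremal} gives
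\begin{align*}
\rho_N(x)\asymp\sum_{j=1}^N\frac{d_j}{|x-z_j|^2}.
\end{align*}
The term $j=N$ is the last expression in Eq.~\eqref{out}. It is comparable to the term $j=N-1$, because $|z_N-z_{N-1}|\lesssim d_N\asymp d_{N-1}$. The same holds for $j=1,2$, so we may keep only the inner cells.

Let $x\in I_k$ and $y\in I_j$ with $j$ inner. Then $|x-z_j|\asymp|x-y|+d_j\asymp|x-y|+d_k$. For the second comparison, note that $d_j\asymp d_k$ if $|j-k|\le1$. Otherwise a neighbor of each cell lies between $x$ and $y$, so $|x-y|\gtrsim d_j+d_k$. We conclude that
\begin{align*}
\rho_N(x)\asymp\int_{a^-}^{a}\frac{dy}{(|x-y|+d_k)^2},\qquad x\in I_k .
\end{align*}
For an inner cell the integral is $\asymp1/d_k\asymp N\rho(x)$, which is Eq.~\eqref{in}. For $k=N$ it equals the middle expression in Eq.~\eqref{out}.

\section{Limits of the kernel}
\label{appC}

Let $\psi(t)=(\alpha t+\beta)/(\gamma t+\delta)$ have real coefficients and determinant one. The map $h\mapsto h(\psi(t))/(\gamma t+\delta)$ is unitary and preserves $H^2_\pm$. It carries $\mathcal K(u)$ to $\mathcal K(u\circ\psi)$ and preserves Eq.~\eqref{angle}.

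Given such maps $\psi_N$, let $u_N$ be $u\circ\psi_N$ times a constant of modulus one, which does not affect the space. Let $\tilde K_N$ be the reproducing kernel of $\mathcal K(u_N)$. It is a correlation kernel of the points $\psi_N^{-1}(\lambda_i)$, with diagonal $\psi_N'(t)\rho_N(\psi_N(t))$.

\medskip\noindent\textbf{Lemma.} \emph{Let $G$ be an open interval and $S=\mathbb R\setminus G$. Assume the following.}
\begin{enumerate}
\item[(A)] \emph{On each compact subset of $G$, for large $N$, the $u_N$ are uniformly H\"older and $\tilde K_N(t,t)$ is uniformly bounded. Moreover $u_N\to u_*$ pointwise on $G$.}
\item[(B)] \emph{For each $v\in L^2(S)$, $u_Nv\to0$ weakly and $\|P_-(u_Nv)\|\to0$.}
\end{enumerate}
\emph{Let $\mathcal H$ be the Hilbert space of pairs $\mathbf h=(h_+,h_-)\in H^2_+\times H^2_-$ with $h_+=u_*h_-$ on $G$, with the norm}
\begin{align}
\label{norm}
\|\mathbf h\|_*^2=\int_G|h_+|^2+\int_S\big(|h_+|^2+|h_-|^2\big).
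\end{align}
\emph{Then $\tilde K_N$ converges locally uniformly on $G\times G$ to the kernel $K_*$ that reproduces the values $h_+(t)$, $t\in G$, in $\mathcal H$.}

\medskip\noindent\emph{Proof.} Say that $h_N\in\mathcal K(u_N)$ \emph{tends to} $\mathbf h$ if $h_N\to h_+$ and $\bar u_Nh_N\to h_-$ weakly. By weak compactness and (A), every bounded sequence has a subsequence tending to an element of $\mathcal H$.

\paragraph{Convergence on $G$.}
Suppose that $h_N$ tends to $\mathbf h$. Combining the Hilbert transform identities for $h_N\in H^2_+$ and $\bar u_Nh_N\in H^2_-$ gives, for almost every $t\in G$,
\begin{align*}
h_N(t)=\frac1{2\pi i}\int\frac{1-u_N(t)\overline{u_N(y)}}{y-t}\,h_N(y)\,dy .
\end{align*}
By (A), the $h_N$ are uniformly bounded on compact subsets of $G$. For $t$ in such a set, the range $|y-t|<\varepsilon$ contributes at most a constant times a positive power of $\varepsilon$, uniformly in $N$. The remaining integral is equicontinuous in $t$, because the $u_N$ are equicontinuous and translation is continuous in $L^2$. So the $h_N$ have equicontinuous versions, and $h_N\to h_+$ locally uniformly on $G$.

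\paragraph{Every element of $\mathcal H$ is attained.}
Given $\mathbf v=(v_+,v_-)\in\mathcal H$, put $v_N=v_++u_N1_Sv_-$. Then
\begin{align*}
\bar u_Nv_N=v_-+\bar u_N1_Sv_++(\bar u_N-\bar u_*)1_Gv_+ .
\end{align*}
The last term tends to zero in norm. By (B) and its complex conjugate, $\|P_-v_N\|\to0$ and $\|P_+(\bar u_Nv_N)\|\to0$. Let $\hat v_N$ be the projection of $v_N$ onto $\mathcal K(u_N)$. Equation~\eqref{angle} gives $\|\hat v_N-v_N\|\to0$, so by (B) the sequence $\hat v_N$ tends to $\mathbf v$. Moreover, if $h_N$ tends to $\mathbf h$, then
\begin{align}
\label{pair}
\langle\hat v_N,h_N\rangle=\langle v_+,h_N\rangle+\langle1_Sv_-,\bar u_Nh_N\rangle\to\langle\mathbf v,\mathbf h\rangle_* .
\end{align}

\paragraph{Kernels.}
Let $t_N\to t$ and $t_N'\to t'$ in $G$. By (A), the sequence $h_N=\tilde K_N(\cdot,t_N')$ is bounded in $L^2$. Let $\mathbf h$ be any subsequential limit. The left side of Eq.~\eqref{pair} equals $\hat v_N(t_N')$, which converges to $v_+(t')$. So $\langle\mathbf v,\mathbf h\rangle_*=v_+(t')$ for all $\mathbf v\in\mathcal H$. This determines $\mathbf h$ as the reproducing element at $t'$. Hence $\tilde K_N(t_N,t_N')=h_N(t_N)\to h_+(t)=K_*(t,t')$, which proves the lemma.

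\section{Derivation of Eqs. \eqref{bulk}, \eqref{gap} and \eqref{lmax}}
\label{appD}

\subsection{In the bulk}

Let $n(x_N)\to\infty$. Take $\psi_N(t)=x_N+s(x_N)t$ and $G=\mathbb R$. By Eq.~\eqref{slow}, the derivative of the phase of $u_N$ converges to $2\pi$ locally uniformly. Together with Eq.~\eqref{in}, this gives (A) with $u_*=e^{2\pi it}$. Condition (B) is empty. The limit space consists of the functions with frequencies in $[0,2\pi]$, so $K_*(0,0)=1$. This is Eq.~\eqref{bulk}.

\subsection{Beyond the edge}

Let $\xi,\xi^-\le0$, so that $b,b^-=o(L)$. We take $G=(0,\infty)$ and use two kinds of maps:
\begin{align*}
\text{(I)}\quad\psi_N(t)=a+\delta_Nt,\quad\frac{b}{\delta_N}\to0,\ \ \frac{\delta_N}{L}\to0;
\qquad\qquad
\text{(II)}\quad\psi_N(t)=a+\frac{Lt}{1-t}.
\end{align*}
In case (II) the inverse map is $t=(x-a)/(x-a^-)$, and $t=1$ corresponds to $x=\infty$. The function $u$ is continuous at this point because $N$ is an integer.

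\paragraph{Condition (A).}
In case (I), $\psi_N$ maps $G$ into $I_N$. In case (II) it maps $G$ into $I_1\cup I_N\cup\{\infty\}$. We have $\psi_N^{-1}(z_N)\to0$ in both cases, and $\psi_N^{-1}(z_1)\to\infty$ in case (II). Now use Eq.~\eqref{holder} and the M\"obius invariance of harmonic measure. Over an interval $E$ in a fixed compact subset of $G$, the phase of $u_N$ changes by at most $o(1)|E|^\eta$. So the $u_N$ are uniformly H\"older, and we can choose the constants so that $u_*=1$. Equation~\eqref{out} and its mirror image give $\tilde K_N(t,t)\lesssim1/t$.

\paragraph{Condition (B).}
This condition is unchanged by a M\"obius substitution independent of $N$. In case (II) we may therefore check it for the affine map $a+\delta_Nt$ with $\delta_N=L$, on the interval $(-1,0)$. In case (I) the interval is $(-\infty,0)$. By density it suffices to take $v\in C^1$ supported in a compact subinterval $J$. Put $\phi(t)=2\pi Nf(a+\delta_Nt)$.

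For $x\in a+\delta_NJ$, the ratios $(a-x)/b$ and $(x-a^-)/b^-$ tend to infinity uniformly. For fixed $m$, the last $m$ inner cells have total length $O(b)$ and the first $m$ have total length $O(b^-)$. Hence the minimum $n_*$ of $n$ on $a+\delta_NJ$ tends to infinity.

By Eq.~\eqref{slow}, the interval starting at $x$ on which $Nf$ increases by $n(x)/2$ has length $\asymp n(x)s(x)$. It lies in $[x,a]$, so $n(x)s(x)\lesssim\delta_N$. On $J$ we thus have
\begin{align*}
\phi'=\frac{2\pi\delta_N}{s}\gtrsim n_*,\qquad|\phi''|\le\frac{M\phi'^2}{2\pi n},\qquad\int_J\frac{\phi'}{n^2}\,dt\le\frac{4\pi}{n_*}.
\end{align*}
The second bound restates Eq.~\eqref{slow}, and the third follows by integrating in the variable $Nf$. For $q\ge0$, integration by parts gives
\begin{align*}
\Big|\int v\,e^{i(\phi+qt)}dt\Big|\le\int_J\Big[\frac{|v'|}{\phi'+q}+\frac{|v\phi''|}{(\phi'+q)^2}\Big]dt .
\end{align*}
At $q=0$ the right side is $O(1/n_*)$. Since such $v$ are dense in $L^1$, this gives the weak convergence in (B). Next take the $L^2$ norm over $q\ge0$. The inequalities of Minkowski and Cauchy--Schwarz give
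\begin{align*}
\|P_-(u_Nv)\|\lesssim\int_J\Big[\frac1{\sqrt{\phi'}}+\frac{\sqrt{\phi'}}{n}\Big]dt\lesssim n_*^{-1/2}\to0 .
\end{align*}

\paragraph{The limit kernel.}
The substitution $h\mapsto e^{\zeta/2}h(e^\zeta)$ maps $H^2_\pm$ onto the Hardy spaces of the strips $0<\pm{\rm Im}\,\zeta<\pi$. By the Paley--Wiener theorem, these consist of the integrals $\int A(q)e^{iq\zeta}dq$ with $A$ and $e^{\mp\pi q}A$ in $L^2$. The condition $h_+=h_-$ on $G$ says that both functions have the same $A$. The norm \eqref{norm} becomes
\begin{align*}
\|\mathbf h\|_*^2=2\pi\int|A(q)|^2\big(1+e^{-2\pi q}+e^{2\pi q}\big)dq .
\end{align*}
Consequently
\begin{align}
\label{Kstar}
\sqrt{tt'}\,K_*(t,t')=\frac1{2\pi}\int\frac{(t/t')^{iq}\,dq}{1+2\cosh2\pi q}=\Phi\Big(\ln\frac t{t'}\Big).
\end{align}
The last step is the case $\alpha=\pi/3$ of the standard integral
\begin{align*}
\int_{-\infty}^\infty\frac{e^{i\nu y}\,dy}{2\cosh y+2\cos\alpha}=\frac{\pi\sinh\alpha\nu}{\sin\alpha\,\sinh\pi\nu}.
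\end{align*}

\paragraph{The density.}
By the lemma, $t\tilde K_N(t,t)\to\kappa$ locally uniformly on $G$. Let $(x_N-a)/b\to\infty$. It suffices to prove Eq.~\eqref{gap} along subsequences on which $(x_N-a)/L$ either tends to zero or is bounded away from zero. In the first situation use (I) with $\delta_N=x_N-a$ and $t=1$. In the second use (II). There $\psi_N^{-1}(x_N)$ stays in a compact subset of $G$, and $t\psi_N'(t)=(x-a)(x-a^-)/L$. Both cases give Eq.~\eqref{gap}.

\paragraph{The largest eigenvalue.}
Under (II), the half-line $(a+Lx,\infty)$ corresponds to $x/(1+x)<t<1$. The probability that it contains no eigenvalue is the Fredholm determinant of $1-\tilde K_N$ on this interval. The closure of the interval is compact in $G$, so the kernels converge uniformly there. By Hadamard's inequality the determinants converge as well. The substitution $\tau=-\ln t$ in Eq.~\eqref{Kstar} gives Eq.~\eqref{lmax}.

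\end{document}
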